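\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator*{\med}{med}
\DeclareMathOperator{\diag}{diag}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Population Size Estimation When the Valid Lists Are Unknown: Minimax Rates and a Computational Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Dulce Rubio and Kennedy showed that $K$ capture-recapture lists identify a population size once a specified subset of $J$ lists has no highest-order interaction among the units missed by the others. We study how far one can go without specifying the subset. Suppose that their assumption holds for all $J$-subsets of an unknown set of $K-t$ lists, and that the other $t$ lists are arbitrary. The population size is then identified exactly when the margin $s=K-2t$ is at least $J$. For fixed $J$, balanced valid lists, no covariates and $N\ge K^{2J+1}$ observed units, we prove that the minimax error for the inverse capture probability has exact order $\sqrt{K^J\log(eK/s)/(s^{J-1}N)}$ whenever $t$ is at least a fixed fraction of $K$. It would be $N^{-1/2}$ if the valid lists were known. For smaller $t$ we find the rate within a factor $\log K$. The upper bounds extend to covariates, with an added second-order nuisance error. For $J=2$, polynomial-time estimators attain $KN^{-1/2}\min\{1,\sqrt K/s\}$ up to a logarithm. Under the planted clique conjecture, no polynomial-time estimator improves this by a power of $K$ when $s=o(K)$ and $K^7\le N\le K^{O(1)}$.
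\end{abstract}

\section{Introduction}

Capture-recapture methods use the overlaps between incomplete lists to count the units that every list missed. They require an identifying assumption about the dependence between lists, and the answer can change greatly with that assumption \citep{asw,bs}. In human rights and public health applications, the lists come from organizations that may share records or refer cases to each other. An analyst may believe that most lists are well behaved without being able to say which.

\citet{dk} made the required assumption local. They fix $J$ of the $K$ lists and consider only the units missed by the other $K-J$. If the chosen lists have no highest-order interaction in this subpopulation, given covariates, then the population size is identified and has an efficient one-step estimator. The subset must be named in advance. Its validity cannot be tested on its own, and different subsets generally give different answers.

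Their formula has a useful feature: it involves only capture profiles contained in the chosen subset. A badly behaved list therefore cannot spoil the formula for a subset that excludes it. This suggests replacing knowledge of a valid subset by a bound on the number of invalid lists. We determine when this is possible and what it costs.

\subsection{Contributions}

Let $t$ bound the number of invalid lists, and let $s=K-2t$.

\begin{itemize}
\item We show that identification holds exactly when $s\ge J$ (Proposition~\ref{prop:id}). This step is elementary.

\item Our main result is the minimax rate for balanced lists without covariates, when $N\ge K^{2J+1}$ (Corollary~\ref{cor:rate}). If a fixed fraction of the lists may be invalid, not knowing them multiplies the error by a factor of exact order $\sqrt{K^J\log(eK/s)/s^{J-1}}$. For $t\ge K/3$, the lower bound holds even if the valid lists have no interaction of any order $J$ or higher. For $t=o(K)$ our bounds can differ by a factor $\log K$.

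\item We attain the upper bound by aggregating the one-step estimators of \citet{dk}. The procedure allows covariates and flexible nuisance estimates, and it preserves their second-order remainder (Theorem~\ref{thm:upper}).

\item For $J=2$, in the range stated in the abstract, we find the best polynomial-time rate up to factors $K^{o(1)}$, assuming the planted clique conjecture (Theorems~\ref{thm:poly} and~\ref{thm:hard}). At $s\asymp\sqrt K$ it is worse than the minimax rate by $K^{1/4+o(1)}$.
\end{itemize}

\paragraph{Paper outline} Section 2 gives the model and reviews related work. Section 3 treats identification, Section 4 the minimax rate, and Section 5 computation. Section 6 concludes. All proofs are in the Appendix.

\section{Problem Setup}

Each of $n$ units has covariates $X$ and a capture profile $Y\subseteq[K]=\{1,\dots,K\}$, the set of lists on which it appears. The units are iid from $\PP$, and only the $N$ units with $Y\ne\emptyset$ are seen. We condition on $N$, so the data are iid from $\QQ=\PP(\,\cdot\mid Y\neq\emptyset)$. Write $\QQ_N$ for the sample average, and
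\[
\psi=\PP(Y\ne\emptyset),\qquad \gamma(x)=\PP(Y\ne\emptyset\mid X=x),\qquad q_B(x)=\QQ(Y=B\mid X=x).
\]
Our target is $\theta=\psi^{-1}-1=\E_\QQ[\gamma(X)^{-1}-1]$. An estimate of $\theta$ gives $\widehat n=N(1+\widehat\theta)$. The relative error of $\widehat n$ is $(N/n)(\widehat\theta-\theta)$ plus the binomial fluctuation $N/(n\psi)-1$.

Fix $J\ge2$. Call a set $T$ of $J$ lists \emph{valid} if $q_B(X)>0$ for all nonempty $B\subseteq T$, and the lists in $T$ have no $J$-way log-linear interaction given $X$ and $Y\subseteq T$. As in Proposition 1 of \citet{dk}, the second condition says that
\begin{equation}\label{eq:phi}
\frac1{\gamma(X)}-1=\Phi_T(X):=\prod_{\emptyset\ne B\subseteq T}q_B(X)^{(-1)^{|B|+1}} .
\end{equation}
Thus $\theta=\E_\QQ[\Phi_T(X)]$ for every valid $T$. Let $1\le t\le K-J$ be known.

\begin{assumption}\label{a:valid}
There is an unknown set $V$ of $K-t$ lists whose $J$-subsets are all valid.
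\end{assumption}

For $J=2$ it suffices that the lists in $V$ are independent given $X$, among the units missed by the lists outside $V$. Profiles involving a list outside $V$ are unrestricted. For estimation we also assume that the valid lists are \emph{balanced}, in the following sense.

\begin{assumption}\label{a:pos}
For a known $L\ge8$, we have $(LK)^{-|B|}\le q_B(X)\le (L/K)^{|B|}$ for all $B\subseteq V$ with $1\le|B|\le J$.
\end{assumption}

When $s\ge J$, the set $V$ contains of order $K^i$ profiles of size $i\le J$. So no common lower bound on their probabilities can have larger order than $K^{-i}$, and Assumption~\ref{a:pos} is the most favorable form of positivity. Below, $c$ and $C$ are positive constants that depend only on $J$ and $L$, unless stated otherwise.

\subsection{Related approaches}

The no highest-order interaction assumption is due to \citet{fienberg}. Nonparametric estimators with covariates appear in \citet{das}, \citet{dk} and \citet{dkj}, and \citet{asw} impose the assumption on a marginal table. All of these specify the lists to which the assumption applies.

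Our identification argument is a version of the majority rule for invalid instruments \citep{han,kang}, implemented by the repeated median of \citet{siegel}. Our estimator follows the resilience principle of \citet{scv}.

The closest estimation results come from two other problems. \citet{acharya} and \citet{chen} estimate the edge density of a random graph with adversarially corrupted vertices, which resembles our case $J=2$. Our bounds for $t\le K/4$ are counterparts of theirs. We know of no result that gives the optimal dependence on $s$ as the corrupted fraction approaches one half. \citet{kg} estimate the common mean of a majority of Gaussian observations, up to the threshold of one half. That problem is formally the case $J=1$, and from it we take the idea of comparing estimation near the threshold with sparse detection. For $J\ge2$ the relevant detection problem is that of a planted submatrix or subtensor \citep{bi}. Our hardness proof combines devices from \citet{mawu}, \citet{bbh18,bbh19} and \citet{bb}.

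\section{Identification with an Unknown Valid Set}

For numbers $z_T$ indexed by the $J$-subsets of $[K]$, define the repeated median
\[
\operatorname{RM}(z)=\med_{j_1}\ \med_{j_2\ne j_1}\cdots\med_{j_J\notin\{j_1,\dots,j_{J-1}\}} z_{\{j_1,\dots,j_J\}} .
\]

\begin{proposition}\label{prop:id}\textbf{(Identification)}
\begin{enumerate}
\item[(i)] If $s\ge J$, Assumption~\ref{a:valid} implies $\theta=\E_\QQ[\operatorname{RM}(\Phi(X))]$. Here any undefined $\Phi_T$ may be set to zero.
\item[(ii)] If $s<J$, then for every $\lambda>1$ there are two populations satisfying Assumption~\ref{a:valid} that have the same $\QQ$ and values of $\theta$ in ratio $\lambda$.
\end{enumerate}
\end{proposition}

For example, seven lists with $J=2$ tolerate two unspecified invalid lists, but not three. From now on we assume $s\ge J$.

\section{Minimax Estimation}

\subsection{Lower bound}

Let $\mathcal P$ be the set of populations without covariates that satisfy Assumptions~\ref{a:valid} and~\ref{a:pos}. Define the minimax error
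\[
\mathcal R_N=\inf\Big\{\varepsilon:\ \text{some }\widehat\theta\text{ satisfies }\sup_{\PP\in\mathcal P}\QQ^{N}\big(|\widehat\theta-\theta|>\varepsilon\big)\le\tfrac14\Big\}.
\]
Lower bounds on $\mathcal R_N$ also apply to any covariate model that allows constant $q$-probabilities.

\begin{theorem}\label{thm:lower}
Let $s\ge J$ and $N\ge K^J\log K$.
\begin{enumerate}
\item[(i)] For each $\eta>0$ there is $c_\eta>0$ such that $t\ge\eta K$ implies
\[
\mathcal R_N\ge c_\eta\sqrt{\frac{K^J\log(eK/s)}{s^{J-1}N}} .
\]
If $t\ge K/3$, this also holds in the submodel where, given $Y\subseteq V$, the lists in $V$ have no interaction of any order at least $J$.
\item[(ii)] For every $t$, we have $\mathcal R_N\ge cN^{-1/2}\big(1+t/\sqrt{K\log K}\big)$.
\end{enumerate}
\end{theorem}

The example behind (i) is as follows. A set $U$ of $K-t$ lists appears to support one value of $\theta$, while every subset that meets the other $t$ lists supports a second value. If just $s$ lists of $U$ also support the second value, they join those $t$ lists to form a valid set. An estimator must therefore detect a hidden block of $s$ lists inside $U$. A large block would normally show up in the totals for each list. But once the block is present, the other profiles in $U$ are unrestricted, and we choose them to conceal it.

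\subsection{An estimator that attains the bound}

Let $\widehat q_B$ be estimates from an independent sample, truncated to the range in Assumption~\ref{a:pos} for every $B$ with $1\le|B|\le J$. We condition on them and write
\[
\xi=\max_{B\subseteq V,\ 1\le|B|\le J}K^{|B|}\,\|\widehat q_B-q_B\|_{L_2(\QQ)} .
\]
Let $\widehat\Phi_T$ be \eqref{eq:phi} evaluated at $\widehat q$. The one-step estimator of \citet{dk} for the subset $T$ is $\widehat\theta_T=\QQ_N\varphi_T$, where
\[
\varphi_T=\widehat\Phi_T(X)\sum_{\emptyset\ne B\subseteq T}(-1)^{|B|+1}\frac{\ind(Y=B)}{\widehat q_B(X)} .
\]
For $|A|\ge J$, let $\bar\varphi_A$ be the average of $\varphi_T$ over the $J$-subsets of $A$, and let $\bar\theta_A=\QQ_N\bar\varphi_A$. If $V$ were known, $\bar\theta_V$ would have error of order $N^{-1/2}+\xi^2$, by Lemma~\ref{lem:block} in the Appendix.

For each candidate set $V'$ of $K-t$ lists, let $I(V')$ be the smallest interval that contains $\bar\theta_A$ for all $A\subseteq V'$ with $|A|=s$. Our estimator $\widehat\theta$ is the midpoint of the shortest of these intervals. Define
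\[
\rho=1+\frac{t}{\sqrt K}\Big(\frac Ks\Big)^{(J-1)/2}\sqrt{\log\frac{eK}{\min\{s,t\}}}\,.
\]

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{a:valid} and~\ref{a:pos}, with $s\ge J$ and $N\ge K^J\log K$, we have $|\widehat\theta-\theta|\le C(\rho/\sqrt N+\xi^2)$ with probability at least $0.9$.
\end{theorem}

Without covariates, the nuisance term is negligible in large samples and the bounds meet.

\begin{corollary}\label{cor:rate}\textbf{(Minimax Rate)}
Let $s\ge J$ and $N\ge K^{2J+1}$. Then $c\rho/(\sqrt N\log K)\le\mathcal R_N\le C\rho/\sqrt N$. If $t\ge\eta K$, then, with constants that also depend on $\eta$,
\[
\mathcal R_N\asymp\sqrt{\frac{K^J\log(eK/s)}{s^{J-1}N}} .
\]
\end{corollary}

Not knowing $V$ thus costs only a constant factor when $t\le\sqrt{K/\log K}$, and an unbounded factor when $t/\sqrt{K\log K}\to\infty$. The factor is of order $\sqrt K$ when $t$ and $s$ are both proportional to $K$. It rises to $\sqrt{K^J\log K}$ at the identification boundary.

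\section{Polynomial-Time Estimation}

The estimator above searches over exponentially many sets. We now ask what can be done in time polynomial in $K$ and $N$. As is customary, we count semidefinite programs as solvable in polynomial time and disregard numerical precision.

Let $J=2$, and write $\widehat\theta_{jk}$ for $\widehat\theta_{\{j,k\}}$. Given a known bound $\bar\xi\ge\xi$ and a large constant $C_0$, set
\[
b=C_0(\bar\xi^2+N^{-1/2}),\qquad \tau=C_0\sqrt{K^3\log K/N}.
\]
Call a number $v$ \emph{feasible} if there are $x\in[0,1]^K$ and symmetric matrices $M,\Lambda$ with
\begin{equation}\label{eq:sdp}
\begin{gathered}
\textstyle\sum_jx_j\ge K-t,\qquad M\succeq xx^\top,\qquad M_{jj}=x_j,\qquad M_{jk}\ge0,\qquad \Lambda_{jj}=0,\\
|M_{jk}(\widehat\theta_{jk}-v)-\Lambda_{jk}|\le2bM_{jk}\ \ (j\ne k),\qquad -\tau\diag(x)\preceq\Lambda\preceq\tau\diag(x).
\end{gathered}
\end{equation}
For each $v$ this is a semidefinite program. Let $\widehat\theta_{sdp}$ be any feasible multiple of $b$ in $[0,L^4]$, or zero if there is none.

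\begin{theorem}\label{thm:poly}
Under the conditions of Theorem~\ref{thm:upper}, each of the following holds with probability at least $0.9$.
\begin{enumerate}
\item[(i)] For every $J$, the repeated median of the $\widehat\theta_T$ has error at most $C(\sqrt{K^J\log K/N}+\xi^2)$.
\item[(ii)] For $J=2$, the estimator $\widehat\theta_{sdp}$ has error at most $C(s^{-1}\sqrt{K^3\log K/N}+\bar\xi^2)$.
\end{enumerate}
\end{theorem}

In the setting of Corollary~\ref{cor:rate}, the repeated median is therefore minimax optimal when $s$ is bounded. For $J=2$, using (i) when $s\le\sqrt K$ and (ii) otherwise gives the rate $K\sqrt{\log K/N}\min\{1,\sqrt K/s\}$. This is slower than the minimax rate for intermediate $s$, and we show that the loss is intrinsic.

We use the \emph{planted clique conjecture} in the following form. Fix $\epsilon\in(0,1)$. Consider testing the random graph $G(d,1/2)$ against the same graph with a clique added on $\lfloor d^{(1-\epsilon)/2}\rfloor$ uniformly chosen vertices. The conjecture says that no randomized polynomial-time test has error probabilities summing to at most $2/3$ for all large $d$.

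\begin{theorem}\label{thm:hard}
Assume the planted clique conjecture, and let $J=2$. Let $t$ and $N$ be polynomial-time computable functions of $K$ with $2\le s=o(K)$ and $K^7\le N\le K^{O(1)}$. For every $\epsilon>0$, no randomized polynomial-time estimator satisfies
\[
|\widehat\theta-\theta|\le K^{-\epsilon}\frac{K}{\sqrt N}\min\Big\{1,\frac{\sqrt K}{s}\Big\}
\]
with probability at least $3/4$ at every $\PP\in\mathcal P$, for all large $K$.
\end{theorem}

If $s\asymp K^\beta$ with $0<\beta<1$, the best polynomial-time error in this range thus exceeds the minimax error by the factor $K^{\min\{\beta,1-\beta\}/2+o(1)}$.

\section{Conclusions}

The subset in the identification strategy of \citet{dk} need not be specified in advance. It can be replaced by a bound on the number of invalid lists exactly when $K-2t\ge J$, and the same margin governs the statistical and computational cost.

Three questions remain open. Our minimax bounds leave a logarithmic gap when $t=o(K)$. They match only for $N\ge K^{2J+1}$ and without covariates, and we make no claim that the term $\xi^2$ is optimal. Finally, we have located the computational barrier only for $J=2$.

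\section*{Appendix}

\subsection*{A. Conventions and auxiliary results}

Put $m=K-t$, $U=\{1,\dots,m\}$, $W=[K]\setminus U$ and $r=1/(4K)$. Note that $\sum_{B\ne\emptyset}r^{|B|}\le e^{1/4}-1<0.3$. In our examples, profiles that are not mentioned have probability zero, except that the full profile $[K]$ receives the remaining mass. Any $\QQ$ and $\theta>0$ define a population, through $\PP(Y=\emptyset)=\theta/(1+\theta)$ and $\PP(Y=B)=q_B/(1+\theta)$. For $|T|=J\ge2$ we have
\begin{equation}\label{eq:signs}
\sum_{\emptyset\ne B\subseteq T}(-1)^{|B|+1}=1,\qquad \sum_{\emptyset\ne B\subseteq T}(-1)^{|B|+1}|B|=0 .
\end{equation}
In particular, $q_B=r^{|B|}$ for all nonempty $B\subseteq T$ gives $\Phi_T=1$.

We use Bernstein's inequality with a union bound in the following form. Take at most $e^h$ functions $g$, where $h\ge1$, with $|g|\le D$ and $\E_\QQ g^2\le v$. Then, with probability at least $0.95$,
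\begin{equation}\label{eq:bern}
\max_g|(\QQ_N-\QQ)g|\le C\big(\sqrt{vh/N}+Dh/N\big).
\end{equation}

\begin{lemma}\label{lem:block}
Under Assumptions~\ref{a:valid} and~\ref{a:pos}, if $A\subseteq V$ and $|A|=a\ge J$, then
\[
|\E_\QQ\bar\varphi_A-\theta|\le C\xi^2,\qquad |\bar\varphi_A|\le C(K/a)^J,\qquad \E_\QQ\bar\varphi_A^2\le C(K/a)^J .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:signs}, $\Phi_T$ is unchanged if each $q_B$ is replaced by $K^{|B|}q_B\in[L^{-|B|},L^{|B|}]$. On this box, the product in \eqref{eq:phi} is at most $L^{J2^{J-1}}$ and has bounded second derivatives. Again by \eqref{eq:signs},
\[
\E_\QQ[\varphi_T\mid X]=\widehat\Phi_T+\widehat\Phi_T\sum_B(-1)^{|B|+1}\frac{q_B-\widehat q_B}{\widehat q_B}.
\]
This is the first-order Taylor expansion of $\Phi_T$ at $\widehat q$, which gives the bias bound.

Next, $\varphi_T=0$ unless $Y\subseteq T$, and $|\varphi_T|\le CK^{|Y|}$. A set $Y\subseteq A$ of size $i\le J$ lies in a fraction at most $(J/a)^i$ of the $J$-subsets of $A$. So $|\bar\varphi_A|\le C(K/a)^i$ on such profiles, and their total probability is at most $(La/K)^i$. Summing over $i\le J$ completes the proof.
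\end{proof}

\begin{lemma}\label{lem:sym}
For a real vector $z$, let $e_i(z)$ be its $i$th elementary symmetric polynomial, and let $\omega(z)=|\sum_jz_j|+\|z\|_2$. Then $|e_i(z)|\le e\,\omega(z)^i$.
\end{lemma}

\begin{proof}
We may assume $z\ne0$. For complex $\zeta$ we have $|1+\zeta z_j|\le\exp(z_j\operatorname{Re}\zeta+|\zeta|^2z_j^2/2)$. Hence $|\prod_j(1+\zeta z_j)|\le e$ on the circle $|\zeta|=1/\omega(z)$. Apply Cauchy's estimate to the coefficient of $\zeta^i$.
\end{proof}

\subsection*{B. Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:id}]
(i) We claim that any interval containing $z_T$ for all $T\subseteq V$ also contains $\operatorname{RM}(z)$. Suppose that $j_1,\dots,j_{i-1}$ are distinct elements of $V$. Among the choices of $j_i$, exactly $t$ lie outside $V$, and $K-t-i+1\ge t+1$ lie inside. The claim follows by induction from the innermost median. Apply it to $z_T=\Phi_T(X)$.

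(ii) Let $q_B=r^{|B|}$ if $|B|<J$ or if $B$ is a $J$-subset of $U$. Let $q_B=r^J/\lambda$ for the other $J$-sets. The set $U'=\{t+1,\dots,K\}$ shares fewer than $J$ lists with $U$. So $\Phi_T=1$ for $T\subseteq U$, and $\Phi_T=\lambda^{(-1)^J}$ for $T\subseteq U'$. Both values of $\theta$ are therefore compatible with Assumption~\ref{a:valid}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Here constants may depend on $\eta$. Let $p=s/m$, so that $1-p=t/m\ge\eta$. For a small constant $c_0$, set
\[
\Delta^2=\frac{c_0\log(e/p)}{Nr^Js^{J-1}} .
\]
Since $N\ge K^J\log K$, we can ensure $\Delta\le\min\{1/2,\eta^J\}$. Since $m\ge K/2$, we have $\log(e/p)\ge\frac12\log(eK/s)$. So it suffices to show $\mathcal R_N\ge\Delta/5$.

\emph{Construction.} Let $a_J=e^{-\Delta}-1$, and $a_i=0$ for $i\ne J$. For the submodel claim, instead let
\[
a_i=e^{-\Delta\pi(i)}-1\quad(i\ge1),\qquad \pi(x)=\frac{(x-1)\cdots(x-J+1)}{(J-1)!} .
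\]
In both cases $a_i=0$ for $i<J$, $a_J=e^{-\Delta}-1$, $-1<a_i\le0$ and $|a_i|\le\Delta i^{J-1}$. For an $s$-subset $S$ of $U$, put $u_j=(\ind(j\in S)-p)/(1-p)$ for $j\in U$. Define
\[
\begin{aligned}
\QQ_0(B)&=r^{|B|}, & \QQ_S(B)&=r^{|B|}\Big(1+a_{|B|}\prod_{j\in B}u_j\Big) &&\text{if }\emptyset\ne B\subseteq U,\\
\QQ_0(B)&=r^{|B|}(1+a_{|B|}), & \QQ_S(B)&=\QQ_0(B) &&\text{if }B\not\subseteq U,\ B\ne[K].
\end{aligned}
\]
In the first case $|u_j|\le1/\eta$ and $|a_J|\le\eta^J$. In the submodel case $t\ge K/3$ gives $p\le1/2$, and so $|u_j|\le1$. Either way these masses lie in $[0,2r^{|B|}]$, and the full profile receives at least $0.4$.

The law $\QQ_0$ belongs to the model with $V=U$ and $\theta=1$. The set $W\cup S$ has $t+s=K-t$ elements, and $\QQ_S(B)=r^{|B|}(1+a_{|B|})$ for all its nonempty subsets. So $\QQ_S$ belongs to the model with $V=W\cup S$ and $\theta=e^{(-1)^J\Delta}$. Assumption~\ref{a:pos} holds because $L\ge8$.

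In the submodel case, $\log\PP(Y=B)$ equals $|B|\log r-\Delta\pi(|B|)$ plus a constant for all $B\subseteq W\cup S$. This includes $B=\emptyset$, since $\pi(0)=(-1)^{J-1}$. It is a polynomial in $|B|$ of degree less than $J$, so all interactions of order at least $J$ vanish. The same is true of $\QQ_0$ on $U$.

\emph{Second moment.} Let $S,S'$ be independent uniform $s$-subsets of $U$, with vectors $u,u'$. Put $z_j=u_ju'_j$ and $H=|S\cap S'|$. Let $\chi^2$ be the chi-square divergence of the mixture $\E_S\QQ_S^N$ from $\QQ_0^N$. Then $1+\chi^2=\E(1+G)^N\le\E e^{NG}$, where
\[
G=\sum_B\frac{(\QQ_S-\QQ_0)(B)\,(\QQ_{S'}-\QQ_0)(B)}{\QQ_0(B)}
=\sum_{i\ge J}r^ia_i^2e_i(z)+\frac{\big(\sum_{i\ge J}r^ia_ie_i(u)\big)^2}{\QQ_0([K])} .
\]
In the first case each sum has one term. In the submodel case $r\omega(z)$ and $r\omega(u)$ are at most $1/2$, so the bounds from Lemma~\ref{lem:sym} are summable. In both cases,
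\[
G\le C\Delta^2\big\{r^J\omega(z)^J+r^{2J}\omega(u)^{2J}\big\}.
\]
Direct calculation gives
\[
\sum_ju_j=0,\qquad \|u\|_2^2=\frac{s}{1-p},\qquad \sum_jz_j=\frac{H-ps}{(1-p)^2},\qquad \|z\|_2^2\le H+\frac{2p^2\|u\|_2^2}{(1-p)^2}\le H+Cps .
\]
Since $H$ is an integer, $H\le4(H-ps)^2+2ps$; to see this, consider $H\le2ps$ and $H>2ps$ separately. Hence
\[
\omega(z)\le Cs,\qquad \omega(z)^2\le C\{(H-ps)^2+ps\},\qquad \omega(u)^2\le Cs.
\]
Using $r^Js\le p$ and $p\log(e/p)\le1$, we obtain
\begin{equation}\label{eq:NG}
NG\le Cc_0\Big\{\frac{\log(e/p)}{s}(H-ps)^2+1\Big\}.
\end{equation}

The variable $H$ is hypergeometric. By Theorem 4 of \citet{hoeffding}, its moment generating function is at most that of $\mathrm{Bin}(s,p)$. The Kearns--Saul inequality \citep[see][]{bk} states that a Bernoulli$(p)$ variable $I$ satisfies
\[
\log\E e^{\lambda(I-p)}\le\frac{(1-2p)\lambda^2}{4\log((1-p)/p)}\qquad\text{for all real }\lambda,
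\]
with the ratio defined by continuity at $p=1/2$. The right side is at most $C\lambda^2/\log(e/p)$. Thus $H-ps$ is sub-Gaussian with variance proxy $v=Cs/\log(e/p)$. It follows that $\E e^{a(H-ps)^2}\le(1-2av)^{-1/2}$ for $0\le a<1/(2v)$.

By \eqref{eq:NG}, a small $c_0$ now gives $\chi^2\le1/4$. The total variation distance is then at most $1/4$, so every test between $\QQ_0^N$ and the mixture has error probabilities summing to at least $3/4$. The two values of $\theta$ differ by at least $\Delta/2$. An estimator with error at most $\Delta/5$, with probability $3/4$, would give a test with error sum at most $1/2$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Note that $K\ge J+2$. For $w\in[-1/2,1/2]^K$, define $\QQ_w$ by
\[
q_{\{j\}}=r(1+w_j),\qquad q_{[K]\setminus\{j\}}=r(1-w_j),\qquad q_B=r^{|B|}\quad(2\le|B|\le J).
\]
If at least $K-t$ coordinates of $w$ equal $w_*$, this law belongs to the model with $\theta=(1+w_*)^J$. The choices $w\equiv0$ and $w\equiv1/(2\sqrt N)$ have chi-square divergence $1/(8N)$ per observation. This proves $\mathcal R_N\ge c/\sqrt N$. For the remaining term we may assume that $K$ is large and $t\ge\sqrt K$. We use moment matching in the manner of \citet{wy}.

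Set $p=t/(2K)$, $\ell=\lceil2\log_2K\rceil$, $b=\sqrt{\ell K/(12N)}\le1/2$ and $\Delta=pb/(2\ell)$. Let $f$ be a polynomial of degree at most $\ell$, and let $\|f\|$ be its supremum norm on $[-b,b]$. Bernstein's inequality $|f'(x)|\le\ell\|f\|/\sqrt{b^2-x^2}$ gives $|f(\Delta)-f(-\Delta)|\le2p\|f\|$. By the Hahn--Banach and Riesz theorems, this functional is represented by a signed measure $\sigma$ on $[-b,b]$ with total variation at most $2p$. Taking $f=1$ shows that $\sigma^+$ and $\sigma^-$ have equal mass $p'\le p$. The probability measures
\[
\pi_\pm=(1-p)(\delta_{\pm\Delta}+\sigma^\mp)+\{p-(1-p)p'\}\delta_0
\]
therefore share their first $\ell$ moments.

Draw the $w_j$ iid from $\pi_+$ or from $\pi_-$, and then draw a Poisson$(2N)$ number of units from $\QQ_w$. The counts of $\{j\}$ and $[K]\setminus\{j\}$ form independent pairs across $j$, and the other counts do not depend on $w$. The likelihood ratio $\mathcal L_w$ of one pair, relative to $w=0$, satisfies $\E_0\mathcal L_w\mathcal L_{w'}=\exp(Nww'/K)$. Hence
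\[
\Big\|\int\mathcal L_w\,d(\pi_+-\pi_-)\Big\|_2^2\le4\sum_{i>\ell}\frac{(\ell/12)^i}{i!}\le4\sum_{i>\ell}4^{-i}\le\tfrac43K^{-4}.
\]
Summing over the $K$ pairs, the two laws of the data are within $1/K$ in total variation.

Except with probability $e^{-t/6}+e^{-N/4}$, at most $t$ coordinates differ from $\pm\Delta$ and at least $N$ units are drawn. On that event $\theta=(1\pm\Delta)^J$, and these values differ by at least $2\Delta$. An estimator with error at most $\Delta/2$, applied to the first $N$ units, would give a test with error sum at most $1/2+o(1)$. This is impossible for large $K$. Hence $\mathcal R_N\ge\Delta/2\ge ct/\sqrt{NK\log K}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\varepsilon=\max|\bar\theta_A-\theta|$, where $A$ ranges over the $s$-subsets of $V$. The interval $I(V)$ has length at most $2\varepsilon$, and hence so does the selected interval $I(V')$. Since $|V\cap V'|\ge s$, that interval contains $\bar\theta_A$ for some $s$-subset $A$ of $V$. Therefore $|\widehat\theta-\theta|\le2\varepsilon$. By Lemma~\ref{lem:block}, it remains to show that $\max_A|(\QQ_N-\QQ)\bar\varphi_A|\le C\rho/\sqrt N$.

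Suppose first that $t>K/4$. Apply \eqref{eq:bern} with $D=v=C(K/s)^J$ and $h=s\log(eK/s)$. Since $Dh\le CN$ and $Dh\le C\rho^2$, the result follows.

Now suppose that $t\le K/4$, so that $s\ge K/2$. By Lemma~\ref{lem:block}, $\bar\varphi_V$ and all the $\bar\varphi_A$ are bounded by $C$. In particular, $|(\QQ_N-\QQ)\bar\varphi_V|\le C/\sqrt N$ with probability $0.95$.

Put $g_A=\bar\varphi_A-\bar\varphi_V$. It vanishes unless $Y\subseteq V$ and $|Y|\le J$. Such profiles that meet $V\setminus A$ have total probability at most $Ct/K$. For $Y\subseteq A$, write
\[
\bar\varphi_V=\frac{\binom sJ}{\binom mJ}\bar\varphi_A+\frac1{\binom mJ}\sum_{T\subseteq V,\ T\not\subseteq A}\varphi_T .
\]
The first coefficient lies in $[1-Jt/m,1]$. At most $tK^{J-|Y|-1}$ sets in the sum contain $Y$, and each contributes at most $CK^{|Y|}$. Thus $|g_A|\le Ct/K$ when $Y\subseteq A$. Altogether $\E_\QQ g_A^2\le Ct/K$.

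There are $\binom mt$ sets $A$, so \eqref{eq:bern} applies with $D=C$, $v=Ct/K$ and $h=t\log(eK/t)$. Because $N\ge K^2\log K$, the resulting bound is at most $Ct\sqrt{\log(eK/t)/(KN)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Use half of the sample to form truncated empirical frequencies $\widehat q_B$. Applying \eqref{eq:bern} to the functions $K^{|B|}\ind(Y=B)$ gives, with probability $0.95$,
\[
\xi^2\le CK^J\log K/N\le C/\sqrt N .
\]
Theorem~\ref{thm:upper}, applied to the other half, proves the upper bound. If $t\ge\eta K$, then $\rho\asymp\sqrt{K^Js^{1-J}\log(eK/s)}$, and Theorem~\ref{thm:lower}(i) matches it. If $t\le K/4$, then $\rho\le C(\log K)(1+t/\sqrt{K\log K})$, and Theorem~\ref{thm:lower}(ii) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
(i) By the proof of Proposition~\ref{prop:id}, the error is at most $\max_{T\subseteq V}|\widehat\theta_T-\theta|$. Use Lemma~\ref{lem:block} with $a=J$, and \eqref{eq:bern} with $h=J\log K$.

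(ii) Let $F$ be the symmetric matrix with entries $\varphi_{\{j,k\}}$ for distinct $j,k\in V$, and zeros elsewhere. If $Y=\{j\}$, then $\|F\|\le CK^{3/2}$. If $Y=\{j,k\}$, then $F^2\preceq CK^4\diag(\ind_{\{j,k\}})$. Otherwise $F=0$. Assumption~\ref{a:pos} gives $\|F\|\le D=CK^2$ and $\|\E_\QQ F^2\|\le v_0=CK^3$.

The matrix Bernstein inequality \citep[Theorem 1.4]{tropp} bounds the norm of $Z=(\QQ_N-\QQ)F$ by $C(\sqrt{v_0\log K/N}+D\log K/N)$ with probability $0.9$. So, for large $C_0$, on this event we have
\[
\|Z\|\le\tau,\qquad |\widehat\theta_{jk}-\theta-Z_{jk}|\le b\quad\text{for distinct }j,k\in V .
\]
Since $\theta\le L^4$, some grid point is within $b$ of $\theta$. It is feasible, with $x=\ind_V$, $M=xx^\top$ and $\Lambda=Z$.

Conversely, let $v$ be feasible. Put $a=\sum_{j\in V}x_j\ge s$ and $\Sigma=\sum_{j\ne k\in V}M_{jk}$. The constraint $M\succeq xx^\top$ gives $\Sigma\ge a^2-a$. Summing the entrywise constraints in \eqref{eq:sdp} over distinct $j,k\in V$ gives
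\[
|v-\theta|\,\Sigma\le3b\Sigma+|\ind_V^\top\Lambda\ind_V|+|\langle M,Z\rangle|\le3b\Sigma+2\tau a .
\]
The last step uses that the $V\times V$ block of $M$ is positive semidefinite with trace $a$. Hence $|v-\theta|\le3b+2\tau/(s-1)$, which is the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Suppose that such an estimator exists, with $\epsilon<1$. Take a graph on $d$ vertices, with a possible planted clique of size $\kappa=\lfloor d^{(1-\epsilon)/2}\rfloor$. Set $K=16d$. Let $\ell\ge1$ be the smallest power of two with $\kappa\ell\ge4s$, so that $\kappa\ell\le\max\{\kappa,8s\}=o(K)$. Let $m'$ be the largest multiple of $\ell$ with $m'\le m$. Then $m'\ge4d$ for large $d$. Put
\[
\mu=\frac1{10\sqrt{\log K}},\qquad \nu=2Nr^2,\qquad \Delta=\frac{\mu}{\ell\sqrt\nu}.
\]
We transform the graph into capture-recapture data. Each approximation below costs $o(1)$ in total variation.

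\emph{Step 1: add a diagonal.} Draw $m'$ fair bits as the diagonal of a symmetric matrix. With probability $1-o(1)$, at least $d$ of them are ones. Place the graph on $d$ of these positions by a uniform random injection, and fill the other entries with fair bits. Under the null, all entries on and above the diagonal are independent fair bits.

Under the alternative, compare this with the law that chooses a uniform $\kappa$-set $S_0$, sets all entries of $S_0\times S_0$ to one, and leaves the rest fair. The two laws agree conditionally on the number of diagonal ones, when that number is at least $d$. That number is $\mathrm{Bin}(m',1/2)$ in one case and $\kappa+\mathrm{Bin}(m'-\kappa,1/2)$ in the other. These laws are within $o(1)$, since $\kappa=o(\sqrt{m'})$.

\emph{Step 2: pass to Gaussians.} Let $\phi_a$ be the $N(a,1)$ density. Replace each off-diagonal one by a draw from $\phi_\mu$. Replace each off-diagonal zero by a draw from the density proportional to $(2\phi_0-\phi_\mu)_+$, obtained by rejection sampling. Since
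\[
\int(\phi_\mu-2\phi_0)_+\le\Pr\{N(0,1)>\mu^{-1}\log2-\mu/2\}\le K^{-10},
\]
a fair bit becomes $N(0,1)$ up to error $K^{-10}$. On the diagonal, use $\mu/\sqrt2$ in place of $\mu$ and multiply the result by $\sqrt2$. We obtain a GOE matrix with off-diagonal variance one. Under the alternative it has added mean $\mu\ind_{S_0}\ind_{S_0}^\top$.

\emph{Step 3: spread the signal.} Let $O$ be block diagonal, each block being the $\ell\times\ell$ Sylvester--Hadamard matrix divided by $\sqrt\ell$. Conjugate the matrix by $O$, and call the result $\Gamma$. The GOE law is invariant under this map. The mean becomes $\mu uu^\top$, where $u=O\ind_{S_0}$ under the alternative and $u=0$ under the null. We have $\|u\|_2^2\le\kappa$ and $\|u\|_1^2\le\kappa^2\ell$.

The expected number of elements of $S_0$ that share a block with another is $O(\kappa^2\ell/m')=o(\kappa)$. So with probability $1-o(1)$, at least $\kappa/2$ blocks contain exactly one element of $S_0$. At least half the entries in each Hadamard column are positive. Thus, under the alternative, $u_j=\ell^{-1/2}$ on some set $S\subseteq U$ of size $s\le\kappa\ell/4$.

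\emph{Step 4: produce counts.} Define $\QQ_0$ by $q_{\{j\}}=r$, by $q_{\{j,k\}}=r^2$ for pairs in $U$, and by $q_{\{j,k\}}=r^2(1+\Delta)$ for the other pairs. For $j<k\le m'$, let the count of the profile $\{j,k\}$ be $\nu+\sqrt\nu\,\Gamma_{jk}$, rounded to the nearest nonnegative integer. Give every other profile $B$ an independent Poisson$(2N\QQ_0(B))$ count. Only $O(K^2)$ of these means are nonzero.

Put $x_{jk}=\mu u_ju_k/\sqrt\nu$, which is $o(1)$. By the local limit theorem, a rounded $N(\lambda,\lambda)$ variable is within $C\lambda^{-1/2}$ of Poisson$(\lambda)$ in total variation. Changing its variance from $\lambda=\nu(1+x_{jk})$ to $\nu$ costs at most $C|x_{jk}|$. The total cost is at most $CK^2/\sqrt\nu=o(1)$, because $N\ge K^7$. We may therefore treat these counts as independent Poisson$(\nu(1+x_{jk}))$ variables. With probability $1-o(1)$ there are at least $N$ units in all, and we select $N$ of them in random order.

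\emph{Step 5: test.} Under the null, the selected units are iid from $\QQ_0$. This law belongs to the model with $V=U$ and $\theta=1$. Under the alternative, given $S_0$, they are iid from the normalized intensities. The normalizing constant is $2N(1+\zeta)$, where
\[
|\zeta|=r^2\Big|\sum_{j<k}x_{jk}\Big|\le r^2(\kappa\ell)^2\Delta=o(\Delta).
\]
Every pair in $W\cup S$ has intensity $\nu(1+\Delta)$. So this law belongs to the model with $V=W\cup S$ and
\[
\theta=\frac1{(1+\Delta)(1+\zeta)}\le1-\frac\Delta2 .
\]
Finally,
\[
\Delta\ge\frac{cK}{\sqrt{N\log K}}\min\Big\{1,\frac\kappa s\Big\},\qquad \kappa\asymp K^{(1-\epsilon)/2}.
\]
The assumed error of $\widehat\theta$ is therefore $o(\Delta)$. Declaring a clique when $\widehat\theta<1-\Delta/4$ gives a polynomial-time test with error sum at most $1/2+o(1)$. This contradicts the conjecture.
\end{proof}

\end{document}
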